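# Subset Selection by Averaged Hard Thresholding and Its Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection asks for the $k$ features that explain the most variance of a response. The classical guarantee is that forward selection attains a fraction $1-e^{-\lambda}$ of the optimum, where $\lambda$ is the smallest $2k$-sparse eigenvalue of the correlation matrix. However, the best ratio that an efficient algorithm can attain under this assumption has not been known. This work shows that it is
$$1-\frac{2(1-\lambda)}{1+\sqrt{1-\lambda^2}}.$$
More generally, we give the optimal ratio for every output budget $tk$ and every finite list of lower bounds on sparse eigenvalues of order at least $2k$. In particular, when $\lambda$ is measured at order $(1+t)k$, the loss vanishes exactly at $t=2/\lambda-1$. We propose to compute a nearly stationary point of a nonconvex potential by averaged hard thresholding, then to extrapolate and round it. This deterministic algorithm attains every smaller ratio in polynomial time. Any larger ratio would break the conjectured sample barrier for sparse PCA with a negative spike. For quadratic objectives that need not be globally convex, optimality follows from the planted clique conjecture.

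## 1 Introduction

Selecting a few informative features is a basic task in machine learning, statistics and signal processing. It is NP-hard (Natarajan 1995), so algorithms are usually analyzed under the assumption that no small group of features is nearly dependent.

Let $X$ be a design matrix with $n$ unit-norm columns and let $y$ be the response. Put $C=X^\top X$ and $b=X^\top y$. The variance explained by $x\in\mathbb R^n$ is
$$F(x)=\|y\|^2-\|y-Xx\|^2=2b^\top x-x^\top Cx. \tag{1}$$
Let $\mathrm{OPT}$ be the maximum of $F$ over $k$-sparse vectors. An algorithm has *ratio $\rho$ with budget $t\ge1$* if it returns $x$ with $\|x\|_0\le tk$ and $F(x)\ge\rho\,\mathrm{OPT}$. We write $\lambda_{\min}(C,j)$ for the minimum of $x^\top Cx$ over unit vectors with at most $j$ nonzeros.

Three kinds of guarantees are known in terms of smallest eigenvalues.

- Das and Kempe (2011) prove that forward selection has ratio $1-e^{-\lambda}$ for $\lambda=\lambda_{\min}(C,2k)$. With budget $t$ and $\lambda=\lambda_{\min}(C,(1+t)k)$, the ratio becomes $1-e^{-t\lambda}$ (Elenberg et al. 2018).
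- Axiotis and Sviridenko (2021) obtain a ratio arbitrarily close to one with a budget that does not depend on the accuracy. For unit-norm columns, their condition requires $t\ge12/\lambda+6$.
- If only the optimal features are known to have smallest eigenvalue $\lambda$, greedy selection has ratio $1-\varepsilon$ for $t=16/(\lambda\varepsilon)$ (Altschuler et al. 2016).

The known lower bounds do not determine the best possible versions of these guarantees. The ratio $1-e^{-\gamma}$ is optimal for black-box $\gamma$-weakly submodular functions (Harshaw et al. 2019), but those hard functions do not come from regression. Lin, Mirrokni and Woodruff (2026) rule out budgets that grow as a sublinear power of the restricted condition number, assuming small-set expansion. Their result leaves the constant and the approximation curve open.

We resolve all three questions by one formula. A *profile* is a finite set of levels $\mathcal R\subset\{0\}\cup[1,\infty]$, containing $0$ and at least one other level, with numbers $\lambda_r\in[0,1)$ that are not all zero. A level $r>0$ is the promise $\lambda_{\min}(C,(1+r)k)\ge\lambda_r$. Level $0$ concerns only the benchmark, which from now on is
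$$\mathrm{OPT}=\max\{F(x):\ \operatorname{supp}(x)\subseteq S,\ |S|\le k,\ \lambda_{\min}(C_{SS})\ge\lambda_0\}.$$
The default value $\lambda_0=0$ gives the usual optimum. Least squares always has the level $\infty$, with $\lambda_\infty\ge0$. Omitting this level allows an indefinite $C$ in the last expression of (1), as in regression with noisy or missing covariates (Loh and Wainwright 2012).

For $r>0$, put $c_r=(1-\lambda_r)/r$, so that $c_\infty=0$. For $a>0$, define
$$\Lambda_0(a)=\lambda_0-a,\qquad \Lambda_r(a)=\lambda_r-\frac{ac_r}{a+c_r}\quad(r>0),\qquad \Lambda(a)=\max_{r\in\mathcal R}\Lambda_r(a).$$
We show that the optimal ratio is
$$\boxed{\ \rho^*=\inf_{a>0}\ \frac{a+\Lambda(a)}{a+1/t}\ } \tag{2}$$
Theorem 1 attains every ratio below $\rho^*$ unconditionally. Theorem 2 excludes every ratio above $\rho^*$ under average-case hardness hypotheses. Section 4 evaluates (2) in the three settings above.

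## 2 The Proposed Algorithm

The algorithm has three ingredients: a choice of parameters, a rounding procedure, and a potential function.

The parameters come from the dual of (2). A pair $(r,w)\in\mathcal R\times[0,1]$ is *admissible* if $r>0$ or $w=0$. For $r=0$, all terms containing $c_rw^2$ are read as zero.

**Lemma 1.** *We have*
$$\rho^*=\max\ \min\big\{\mathbb E[2w-w^2],\ t\,\mathbb E[\lambda_r-c_rw^2]\big\}, \tag{3}$$
*where the maximum is over finitely supported distributions of admissible pairs. Moreover, for $0<\rho<\rho^*$ there is such a distribution with $w<1$,*
$$\mathbb E[2w-w^2]=\rho\quad\text{and}\quad \mathbb E[\lambda_r-c_rw^2]>\rho/t. \tag{4}$$

*Proof.* Maximizing a quadratic in $w$ gives
$$a+\Lambda_r(a)=\max_w\ \{a(2w-w^2)+\lambda_r-c_rw^2\}, \tag{5}$$
with maximizer $w=a/(a+c_r)$ for $r>0$. Let $\mathcal P$ be the convex hull of the points $(2w-w^2,\ t(\lambda_r-c_rw^2))$. It is compact. Substituting $\nu=a/(a+1/t)$ in (2) gives
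$$\rho^*=\min_{\nu\in[0,1]}\ \max_{(p,q)\in\mathcal P}\{\nu p+(1-\nu)q\}.$$
The minimax theorem yields (3). In an optimal distribution, multiply $w$ by a common factor in $(0,1)$, chosen by continuity so that $\mathbb E[2w-w^2]=\rho$. This does not decrease $\mathbb E[\lambda_r-c_rw^2]$, so (4) holds. ∎

The cost of rounding is measured by
$$K(x)=\min\Big\{\sum_{i:x_i\neq0}\frac{x_i^2}{p_i}:\ 0<p_i\le1,\ \sum_{i:x_i\neq0}p_i\le k\Big\},\qquad V(x)=K(x)-\|x\|^2\ge0.$$
The function $K$ is the squared $k$-support norm (Argyriou, Foygel and Srebro 2012; McDonald, Pontil and Stamos 2016). It is convex and homogeneous of degree two, and it equals $\|x\|^2$ on $k$-sparse vectors. A minimizer has the form $p_i=\min\{1,|x_i|/\tau\}$ and is found by sorting.

**Lemma 2.** *Fix $\ell\in[1,\infty)$ and $\delta>0$. For all $k\ge k_0(\ell,\delta)$ and every $x\in\mathbb R^n$, there is a random vector $z$ such that:*

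*(a) $\mathbb Ez=x$, the coordinates of $z$ are pairwise uncorrelated, and $\|z\|_0\le\ell k$ always.*

*(b) $\mathbb E\|z-x\|^2\le V(x)/\ell+\delta K(x)$. If $\ell>1$, we may replace $\delta K(x)$ by $\delta V(x)$.*

*(c) An outcome with $F(z)\ge\mathbb EF(z)$ can be found deterministically in polynomial time.*

The proof is deferred to the supplementary material. We need the correlations to vanish exactly, because the lemma will be applied to indefinite quadratic forms.

We use one of two settings, each with an error function $e$.

- **Setting I.** Take $0<\rho<\rho^*$ and a distribution from Lemma 1. Let $2\delta$ be the smaller of $\mathbb E[\lambda_r(1-w)^2]$ and $\mathbb E[\lambda_r-c_rw^2]-\rho/t$. Both are positive. Put $e(x)=\delta K(x)$.
- **Setting II.** Suppose that a level $r>1$ has $2\delta:=\lambda_r-c_r-1/t>0$, which forces $t>1$. Take $\rho=1$ and the point mass at $(r,1)$. Put $e(x)=\delta V(x)$.

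In both settings, (4) holds and
$$\mathbb E[\lambda_r(1-w)^2]\,\|x\|^2+\big(\mathbb E[\lambda_r-c_rw^2]-\rho/t\big)V(x)\ge2e(x). \tag{6}$$
Define
$$\bar w=\mathbb Ew,\qquad\bar\lambda=\mathbb E\lambda_r,\qquad A=\frac{\bar\lambda}{\bar w},\qquad\mu=\frac{\mathbb E[w\lambda_r]}{\bar w},\qquad\sigma=\frac{\rho}{\bar w}.$$
Since $w\le2w-w^2\le2w$, we have $1\le\sigma\le2$.

The algorithm decreases the potential
$$\Phi(x)=x^\top(C-\mu I)x-2b^\top x+AK(x),$$
which is nonconvex in general. Let $H_k$ keep the $k$ entries of largest magnitude. We define
$$g(x)=b-Cx+\mu x,\qquad G(x)=\frac{\|H_kg(x)\|^2}{A}-2g(x)^\top x+AK(x),$$
$$\Psi(x)=F(x)-V(x)/t-e(x).$$
Here $G$ measures how far $x$ is from stationarity, and $\Psi$ is the value that rounding guarantees.

> **Algorithm 1: Averaged hard thresholding**
>
> **Initialize:** $x_0=0$.
>
> **for** $j=0,\dots,T-1$ **do**
> 1. Compute $d_j=H_kg(x_j)/A-x_j$.
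> 2. Choose $\alpha_j\in[0,1]$ minimizing $-\alpha G(x_j)+\alpha^2d_j^\top Cd_j$.
> 3. Set $x_{j+1}=x_j+\alpha_jd_j$.
>
> **end for**
>
> Let $\hat x$ maximize $\Psi$ among all the vectors $x_j$ and $\sigma x_j$.
>
> **Output** the rounding of $\hat x$ given by Lemma 2(c) with $\ell=t$.

## 3 Main Result: The Optimal Ratio

We work under the following assumptions.

- **A1.** $C$ is symmetric with unit diagonal.
- **A2.** $\lambda_{\min}(C,(1+r)k)\ge\lambda_r$ for every positive $r\in\mathcal R$.
- **A3.** The profile and the budget $t\ge1$ are fixed, and $(C,b,k)$ is the input.

A1 is the usual normalization of features. No bound on the largest sparse eigenvalue is assumed. Running times count arithmetic operations, and their constants depend on the profile, $t$ and $\rho$.

In the next two lemmas, $k$ is large enough for Lemma 2 to apply with the chosen $\delta$, with $\ell=t$, and with $\ell$ equal to each finite positive level used by the distribution.

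**Lemma 3.** *Under A1–A3, every $x\in\mathbb R^n$ satisfies*
$$\Psi(\sigma x)\ge\rho\,\mathrm{OPT}-\sigma G(x).$$

*Proof.* Let $x^*$ attain $\mathrm{OPT}$. We omit the argument $x$ from $g,G,K,V,e$. Fix a pair $(r,w)$ in the support of the distribution and put $\eta=w/\bar w$. We claim that
$$(x^*-\eta x)^\top(C-\lambda_rI)(x^*-\eta x)+\eta^2(c_rV+e)\ge0. \tag{7}$$
For $r=\infty$, this follows from A2. For $r=0$, we have $\eta=0$, and it follows from the definition of $\mathrm{OPT}$.

For any other level, take $z$ from Lemma 2 with $\ell=r$. The vector $x^*-\eta z$ has at most $(1+r)k$ nonzeros. The covariance of $z$ is diagonal, so A1 and A2 give
$$\begin{aligned}0&\le\mathbb E_z\big[(x^*-\eta z)^\top(C-\lambda_rI)(x^*-\eta z)\big]\\&=(x^*-\eta x)^\top(C-\lambda_rI)(x^*-\eta x)+\eta^2(1-\lambda_r)\,\mathbb E_z\|z-x\|^2.\end{aligned}$$
Lemma 2(b) now gives (7).

Expand (7) and average over $(r,w)$. Since $\mathbb E\eta=1$ and $\mathbb E[\eta\lambda_r]=\mu$, we obtain
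$$x^{*\top}Cx^*\ge\bar\lambda\|x^*\|^2+2x^{*\top}(Cx-\mu x)-R/\bar w^2,$$
where
$$R=\mathbb E\big[w^2(x^\top Cx-\lambda_r\|x\|^2+c_rV+e)\big].$$
Since $x^*$ is $k$-sparse,
$$\mathrm{OPT}\le2g^\top x^*-\bar\lambda\|x^*\|^2+R/\bar w^2\le\|H_kg\|^2/\bar\lambda+R/\bar w^2.$$
Substitute $\bar\lambda=A\bar w$ and $\|H_kg\|^2/A=G+2g^\top x-AK$. Using $K=V+\|x\|^2$, we deduce
$$\begin{aligned}
\bar w^2\,\mathrm{OPT}
&\le\bar wG+2\bar w\,g^\top x-\bar\lambda K+R\\
&=\bar wG+2\bar w\,b^\top x-\mathbb E[2w-w^2]\,x^\top Cx\\
&\qquad-\mathbb E[\lambda_r(1-w)^2]\|x\|^2-\mathbb E[\lambda_r-c_rw^2]V+\mathbb E[w^2]\,e\\
&\le\bar wG+2\bar w\,b^\top x-\rho\,x^\top Cx-\rho V/t-\rho e.
\end{aligned}$$
The last step uses (4), (6) and $\mathbb E[w^2]+\rho\le2$. Multiplying by $\rho/\bar w^2$ gives
$$\rho\,\mathrm{OPT}\le\sigma G+2\sigma b^\top x-\sigma^2(x^\top Cx+V/t+e)=\sigma G+\Psi(\sigma x).\qquad∎$$

It remains to show that Algorithm 1 either makes $G$ small or succeeds earlier.

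**Lemma 4.** *Under A1–A3, the following hold.*

*(a) $\Phi(x_{j+1})\le\Phi(x_j)-\alpha_jG(x_j)+\alpha_j^2d_j^\top Cd_j\le\Phi(x_j)\le0$.*

*(b) $\Psi(x)\ge-\Phi(x)+e(x)$ for every $x$.*

*(c) If $\Psi(x_j)\le\mathrm{OPT}$, then $\Phi(x_j)\ge-\mathrm{OPT}$ and $d_j^\top Cd_j\le O(n^4)\,\mathrm{OPT}$.*

*Proof.* (a) Write $g=g(x_j)$ and $v=H_kg/A$. A step of length $\alpha$ changes the quadratic and linear parts of $\Phi$ by at most
$$-2\alpha g^\top(v-x_j)+\alpha^2d_j^\top Cd_j.$$
By convexity, it changes $AK$ by at most $\alpha A(\|v\|^2-K(x_j))$. The first inequality follows because $-2g^\top v+A\|v\|^2=-\|H_kg\|^2/A$. The others hold because $\alpha=0$ is allowed and $\Phi(0)=0$.

(b) By definition,
$$\Psi(x)+\Phi(x)=(A-1/t)V(x)+(A-\mu)\|x\|^2-e(x).$$
Since $\bar w\le\rho\le1$ and $\bar\lambda>\rho/t$, we have
$$A-1/t\ge\bar\lambda-\rho/t,\qquad A-\mu=\mathbb E[\lambda_r(1-w)]/\bar w\ge\mathbb E[\lambda_r(1-w)^2].$$
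The claim follows from (6).

(c) Parts (a) and (b) give $\Phi(x_j)\ge-\mathrm{OPT}$ and $e(x_j)\le\mathrm{OPT}$. Selecting feature $i$ alone gives the value $b_i^2$, so $\|b\|^2\le n\,\mathrm{OPT}$.

In Setting I, $\|x_j\|^2\le K(x_j)\le\mathrm{OPT}/\delta$. In Setting II, the proof of (7) also applies with $0$ in place of $x^*$. It gives $x^\top Cx\ge\lambda_r\|x\|^2-(c_r+\delta)V(x)$. Here $A=\mu=\lambda_r\ge c_r+\delta$, and hence
$$0\ge\Phi(x_j)\ge\lambda_r\|x_j\|^2-2b^\top x_j.$$
Thus $\|x_j\|^2\le O(n)\,\mathrm{OPT}$ in both settings.

All $2\times2$ principal submatrices of $C$ are positive semidefinite, so $|C_{ii'}|\le1$ and $\|C\|\le n$. It follows that $\|d_j\|^2\le O(n^3)\,\mathrm{OPT}$, which proves the last bound. ∎

**Theorem 1.** *Assume A1–A3.*

*(a) For every fixed $\rho<\rho^*$, a deterministic polynomial-time algorithm has ratio $\rho$ with budget $t$.*

*(b) If $\lambda_r-c_r>1/t$ for some level $r>1$, a deterministic algorithm has ratio $1-\varepsilon$ with budget $t$, in time polynomial in $n$ and $1/\varepsilon$.*

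*Proof.* Consider either setting. If $k$ is below the constant required by Lemma 2, enumerate all supports. If $\mathrm{OPT}=0$, then $b=0$ and we return $0$. Otherwise, run Algorithm 1. By A1 and Lemma 2, its output has value at least
$$F(\hat x)-\mathbb E\|z-\hat x\|^2\ge\Psi(\hat x).$$

Let $0<\varepsilon<\rho$, and suppose that $\Psi(\hat x)<(\rho-\varepsilon)\mathrm{OPT}$. Lemma 3 and $\sigma\le2$ give $G(x_j)>\varepsilon\,\mathrm{OPT}/2$ for all $j$. Lemma 4(c) applies to every iterate. Comparing $\alpha_j$ with a step of order $\varepsilon/n^4$ in Lemma 4(a), we get
$$\Phi(x_{j+1})\le\Phi(x_j)-\Omega(\varepsilon^2/n^4)\,\mathrm{OPT}.$$
For a suitable $T=O(n^4/\varepsilon^2)$, this contradicts $\Phi(x_T)\ge-\mathrm{OPT}$. So the output has ratio $\rho-\varepsilon$.

For (a), use Setting I with a parameter strictly between the desired ratio and $\rho^*$. For (b), use Setting II, where $\delta$ and $k_0$ do not depend on $\varepsilon$. ∎

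We next show that $\rho^*$ cannot be improved. Let $k\to\infty$ and $n=k^3$. Let $S$ be a uniformly random $k$-subset of $\{1,\dots,n\}$, and put $u=\mathbf 1_S/\sqrt k$. We use the following two conjectures. In both, distinguishing means doing so in randomized polynomial time with error probability $o(1)$.

- **H1 (planted clique).** $G(n,1/2)$ cannot be distinguished from $G(n,1/2)$ with a clique planted on $S$.
- **H2 (negative spike).** For every fixed $\vartheta\in(0,1)$, $m=\lceil k^{3/2}\rceil$ samples from $N(0,I)$ cannot be distinguished from $m$ samples from $N(0,I-\vartheta uu^\top)$.

H2 is an instance of the conjectured $k^2$ sample barrier for sparse PCA (Berthet and Rigollet 2013). Negative spikes are used for regression lower bounds by Kelner et al. (2024) and by Buhai, Ding and Tiegel (2024). Our vector $u$ has nonnegative entries, so the supplementary material verifies the usual low-degree evidence for this prior.

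**Lemma 5.** *Fix $a>0$ and $\lambda'\in(\Lambda(a),1)$. Put $\theta=1-\lambda'$, $b=\mathbf 1/\sqrt k$ and*
$$C^0=I+a\,bb^\top,\qquad C^1=C^0-\theta uu^\top.$$
*There is $\gamma>0$, independent of $k$ and $n$, such that $\lambda_{\min}(C^1_{SS})\ge\lambda_0+\gamma$, and $\lambda_{\min}(C^1,(1+r)k)\ge\lambda_r+\gamma$ for each finite positive level $r$.*

*Proof.* The eigenvalues of $C^1_{SS}$ are $1$ and $a+\lambda'$. Both exceed $\lambda_0$.

Fix a finite level $r\ge1$. Since $\lambda'>\Lambda_r(a)$, continuity gives $\lambda\in(\lambda_r,1)$ such that
$$\theta\le L+h,\qquad\text{where}\quad L=1-\lambda,\quad\frac1h=\frac rL+\frac1a.$$
We have $h\le L$, so $\zeta=h/(L+h)$ is at most $1/2$. The entries of $u-\zeta b$ of largest magnitude are therefore those in $S$. For $\|x\|_0\le(1+r)k$, this gives
$$|(u-\zeta b)^\top x|\le\sqrt{(1-\zeta)^2+r\zeta^2}\,\|x\|.$$
Apply the Cauchy–Schwarz inequality to $u^\top x=(u-\zeta b)^\top x+\zeta b^\top x$:
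$$(u^\top x)^2\le\Big(\frac{(1-\zeta)^2+r\zeta^2}{L}+\frac{\zeta^2}{a}\Big)\big(L\|x\|^2+a(b^\top x)^2\big)=\frac{L\|x\|^2+a(b^\top x)^2}{L+h}.$$
Since $\theta\le L+h$, we conclude that $x^\top C^1x\ge\lambda\|x\|^2$. ∎

**Theorem 2.** *Fix a profile, a budget $t\ge1$ and $\rho\in(\rho^*,1]$. Assume H1 if $\infty\notin\mathcal R$, and H2 if $\infty\in\mathcal R$. Then no randomized polynomial-time algorithm has ratio $\rho$ with budget $t$, with probability at least $2/3$, on all inputs satisfying A1 and A2. When $\infty\in\mathcal R$, this holds even for least squares with a full-rank design.*

*Proof.* Choose $a>0$ and $\lambda'\in(\Lambda(a),1)$ such that
$$\frac1{a+1/t}<\frac{\rho}{a+\lambda'}. \tag{8}$$
Use the notation of Lemma 5. Let $M$ be an integer that is at least $t$, and at least $1+r$ for all finite levels. For symmetric matrices, write $P\approx Q$ if $|x^\top(P-Q)x|=o(1)$ uniformly over $Mk$-sparse unit vectors.

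First, we construct a matrix $\Gamma$ which, with probability $1-o(1)$, satisfies
$$\Gamma\approx I\ \text{ in the null case},\qquad\Gamma\approx I-\theta uu^\top\ \text{ in the planted case}. \tag{9}$$
We use two standard bounds (Vershynin 2018, Chapter 4), each valid with probability $1-O(e^{-\tau^2})$.

- A symmetric $j\times j$ matrix with independent centered entries in $[-1,1]$ on and above the diagonal has norm $O(\sqrt j+\tau)$.
- For $m\ge j+\tau^2$ centered Gaussian samples in $\mathbb R^j$ with covariance at most $I$, the sample covariance has operator-norm error $O(\sqrt{(j+\tau^2)/m})$.

Taking $j=Mk$ and $\tau^2=2j\ln n$ permits a union bound over all supports.

Under H1, let $W$ be the $\pm1$ adjacency matrix with zero diagonal, and put $\Gamma=I-\theta W/k$. Conditional on $S$, the planted mean of $W/k$ is within $1/k$ of $uu^\top$ in norm. The first bound gives (9) with error $O(\sqrt{\ln n/k})$.

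Under H2, we have $\lambda'>\lambda_\infty\ge0$. Choose $\lambda''\in(\lambda_\infty,\lambda')$, and use the spike $\vartheta=\theta/(1-\lambda'')\in(0,1)$. With $\widehat\Sigma$ the sample covariance, put $\Gamma=\lambda''I+(1-\lambda'')\widehat\Sigma$. The second bound gives (9) with error $O(\sqrt{k\ln n/m})$. Also, $\Gamma\succeq\lambda''I$.

Second, we form the instance. The diagonal entries of $\Gamma+a\,bb^\top$ are $1+o(1)$, uniformly. Divide this matrix by its largest diagonal entry, and then raise every diagonal entry to one. The resulting matrix $C$ satisfies A1. We have $C\approx C^0$ in the null case and $C\approx C^1$ in the planted case.

Under H2, we also have $C\succeq(\lambda''-o(1))I$. This gives the promise at level $\infty$, and the instance is least squares with $X=C^{1/2}$ and $y=C^{-1/2}b$.

Third, we compare the two cases. In the null case, every $tk$-sparse $x$ has $\|x\|^2\ge(b^\top x)^2/t$. Hence
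$$F(x)\le2b^\top x-\Big(a+\frac{1-o(1)}t\Big)(b^\top x)^2\le\frac1{a+1/t}+o(1).$$
In the planted case, Lemma 5 shows that A2 holds and that $S$ is an allowed benchmark. Optimizing over multiples of $u$ gives
$$\mathrm{OPT}\ge\frac1{a+\lambda'}-o(1).$$

Finally, fix a threshold strictly between the two sides of (8). Run the supposed algorithm $n$ times, stopping each run at its time bound. Accept if some output is $tk$-sparse and has value above the threshold. This test has error probability $o(1)$, a contradiction. All margins are constant, so inverse-polynomial numerical precision suffices. ∎

Several ingredients of these proofs have earlier sources. Extracting a diagonal from $C$ and relaxing it by the terms $x_i^2/p_i$ is the perspective relaxation; see Dong, Chen and Linderoth (2015). Passing from sparse to dense vectors by sampling is Maurey's method, used for rounding by Shalev-Shwartz, Srebro and Zhang (2010) and for eigenvalue bounds by Oliveira (2016). Optimizing a potential different from the objective is the principle of non-oblivious local search (Filmus and Ward 2014). Lemma 4(a) is the usual conditional gradient estimate (Lacoste-Julien 2016). Planted cliques and negative spikes were used to hide sparse eigenvalues by Koiran and Zouzias (2014) and Ding et al. (2021).

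The sharp ratio comes from two further steps. In Lemma 3, the extrapolation by $\sigma$ matches the coefficient of $x^\top Cx$ exactly, so this term never has to be estimated. In Lemma 5, the term $a\,bb^\top$ allows a spike deeper than $1-\lambda_r$ without violating the promise at a finite level. Lemma 1 shows that these two constructions are dual.

## 4 Explicit Ratios and Comparisons

We now evaluate (2) for least squares. Unless specified, $\lambda_0=\lambda_\infty=0$, and $0<\lambda<1$.

**Corollary 1.**

*(a) Under the promise $\lambda_{\min}(C,(1+r)k)\ge\lambda$ with $r\ge1$, we have $\rho^*=1$ if and only if*
$$\frac1t+\frac{1-\lambda}{r}\le\lambda.$$

*(b) For $r=t$, this condition is $t\ge2/\lambda-1$. For smaller budgets,*
$$\rho^*=1-\Big(1-\frac{t\lambda}{1+\sqrt{1-t\lambda^2}}\Big)^2.$$
*For $t=1$, this equals $1-2(1-\lambda)/(1+\sqrt{1-\lambda^2})$.*

*(c) If the only positive bound is $\lambda_0=\lambda$, then $\rho^*=t\lambda/(1+t\lambda)$.*

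*Parts (a) and (b) remain true when the level $\infty$ is omitted.*

*Proof.* (a) By (3), $\rho^*\le1$. By (2), equality holds exactly when $\Lambda(a)\ge1/t$ for all $a$. The levels with bound zero cannot meet this inequality, and $\Lambda_r(a)$ decreases to $\lambda-c_r$.

(b) Put $c=(1-\lambda)/t$ and $w=t\lambda/(1+\sqrt{1-t\lambda^2})\in(0,1)$. Then $\lambda w^2-2w+t\lambda=0$, so
$$\rho:=2w-w^2=t(\lambda-cw^2).$$
Equation (3) gives $\rho^*\ge\rho$. At $a=cw/(1-w)$, this $w$ is the maximizer in (5), and
$$\Lambda_r(a)=\lambda-cw=\rho/t-cw(1-w)\ge0.$$
Hence $\Lambda(a)=\Lambda_r(a)$, with or without the level $\infty$. By (5), the quotient in (2) equals $\rho$ at this $a$. For $t=1$, substitute $w^2=(1-\sqrt{1-\lambda^2})/(1+\sqrt{1-\lambda^2})$ in $\rho=\lambda-(1-\lambda)w^2$.

(c) Here $a+\Lambda(a)=\max\{\lambda,a\}$, and (2) is minimized at $a=\lambda$. ∎

**Table 1.** Guarantees for selecting $k$ features when $\lambda_{\min}(C,2k)\ge\lambda$, evaluated from the formulas.

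| $\lambda$ | 0.25 | 0.50 | 0.75 | 0.90 | 0.99 |
|---|---|---|---|---|---|
| Forward selection, $1-e^{-\lambda}$ | 0.221 | 0.393 | 0.528 | 0.593 | 0.628 |
| Optimal ratio $\rho^*$ | **0.238** | **0.464** | **0.699** | **0.861** | **0.982** |

The corollary has four consequences.

First, the ratio in (b) is at least $1-(1-t\lambda/2)^2$. So $\rho^*$ strictly exceeds the greedy guarantee $1-e^{-t\lambda}$ for every budget.

Second, for $t=1$ the ratio is strictly below $\lambda$, while (2) equals $\lambda$ under the global promise $C\succeq\lambda I$. Under H2, a sparse eigenvalue bound is therefore computationally weaker than a global bound of the same size.

Third, the budget for vanishing loss drops from $12/\lambda+6$ to $2/\lambda-1$, and the latter is sharp. If only $\lambda_{\min}(C,2k)\ge\lambda$ is known, the threshold is $1/(2\lambda-1)$ for $\lambda>1/2$, and no constant budget suffices for $\lambda\le1/2$.

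Fourth, when only the benchmark is well conditioned, the threshold budget for ratio $1-\varepsilon$ is $(1-\varepsilon)/(\lambda\varepsilon)$. Thus, under H2, the order obtained by Altschuler et al. (2016) is necessary for every efficient algorithm.

The expression $2\kappa-1$ also appears in Liu and Barber (2020), as the optimal threshold among iterative thresholding operators. Their $\kappa$ is the ratio of the largest to the smallest sparse eigenvalue, which under A1 and A2 can be of order $tk/\lambda$. Guarantees that use the largest sparse eigenvalue rely on additional information, so they are not comparable with (2) on every input. The results of Liu and Barber and of Axiotis and Sviridenko also cover nonquadratic losses, with running times polylogarithmic in $1/\varepsilon$. Theorem 1 has neither of these two features.

## 5 Conclusion and Future Work

We determined the approximability of subset selection under lower bounds on sparse eigenvalues. Formula (2) gives the ratio for selecting $k$ features, the whole tradeoff with the budget, and the budget at which the loss vanishes. The algorithmic guarantee is unconditional, and its optimality is conditional on H1 or H2.

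Some questions remain. It would be valuable to base Theorem 2 on $\mathrm P\ne\mathrm{NP}$. The obstacle for our construction is that two disjoint planted sets could violate the eigenvalue promise, so the hard instances need an essentially unique solution. It would also be interesting to treat orders strictly between $k$ and $2k$, and to include upper bounds on sparse eigenvalues in the profile.

## References

Altschuler, J.; Bhaskara, A.; Fu, G.; Mirrokni, V.; Rostamizadeh, A.; and Zadimoghaddam, M. 2016. Greedy column subset selection: New bounds and distributed algorithms. *ICML*.

Argyriou, A.; Foygel, R.; and Srebro, N. 2012. Sparse prediction with the $k$-support norm. *NeurIPS*.

Axiotis, K., and Sviridenko, M. 2021. Sparse convex optimization via adaptively regularized hard thresholding. *JMLR*.

Bandeira, A. S.; Kunisky, D.; and Wein, A. S. 2020. Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

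Berthet, Q., and Rigollet, P. 2013. Complexity theoretic lower bounds for sparse principal component detection. *COLT*.

Buhai, R.-D.; Ding, J.; and Tiegel, S. 2024. Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

Das, A., and Kempe, D. 2011. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*.

Ding, Y.; Kunisky, D.; Wein, A. S.; and Bandeira, A. S. 2021. The average-case time complexity of certifying the restricted isometry property. *IEEE Trans. Information Theory*.

Dong, H.; Chen, K.; and Linderoth, J. 2015. Regularization vs. relaxation: A conic optimization perspective of statistical variable selection. Preprint.

Elenberg, E. R.; Khanna, R.; Dimakis, A. G.; and Negahban, S. 2018. Restricted strong convexity implies weak submodularity. *Annals of Statistics*.

Filmus, Y., and Ward, J. 2014. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Computing*.

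Harshaw, C.; Feldman, M.; Ward, J.; and Karbasi, A. 2019. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. *ICML*.

Kelner, J.; Koehler, F.; Meka, R.; and Rohatgi, D. 2024. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

Koiran, P., and Zouzias, A. 2014. Hidden cliques and the certification of the restricted isometry property. *IEEE Trans. Information Theory*.

Lacoste-Julien, S. 2016. Convergence rate of Frank-Wolfe for non-convex objectives. Preprint.

Lin, H.; Mirrokni, V.; and Woodruff, D. P. 2026. The condition-number barrier in sparse least squares. arXiv:2608.02588.

Liu, H., and Barber, R. F. 2020. Between hard and soft thresholding: Optimal iterative thresholding algorithms. *Information and Inference*.

Loh, P.-L., and Wainwright, M. J. 2012. High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity. *Annals of Statistics*.

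McDonald, A. M.; Pontil, M.; and Stamos, D. 2016. New perspectives on $k$-support and cluster norms. *JMLR*.

Natarajan, B. K. 1995. Sparse approximate solutions to linear systems. *SIAM J. Computing*.

Oliveira, R. I. 2016. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*.

Shalev-Shwartz, S.; Srebro, N.; and Zhang, T. 2010. Trading accuracy for sparsity in optimization problems with sparsity constraints. *SIAM J. Optimization*.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

# Supplementary Material

## Proof of Lemma 2

Fix $\beta\in(0,1)$ and an integer $J$ with $(1-\beta)^J\le\beta$. Given numbers $q_i\in(0,1]$, we first construct pairwise uncorrelated variables $\xi_i$ such that
$$\mathbb E\xi_i=1,\qquad\operatorname{Var}\xi_i\le\frac1{q_i}-1,\qquad\|\xi\|_0\le\frac{\sum_iq_i}{1-\beta}+2(J+1). \tag{10}$$
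For $0\le j<J$, class $j$ contains the indices with $(1-\beta)^{j+1}<q_i\le(1-\beta)^j$. Class $J$ contains the remaining indices. The nonempty classes are sampled independently.

Consider a class $j<J$ of size $h$, and put $\pi=(1-\beta)^j$. If $h=1$, set $\xi_i=1$. Otherwise, let
$$d=\lceil(h-1)\pi\rceil+1\le h,\qquad\pi'=\frac{d-1}{h-1}\ge\pi.$$
With probability $h\pi'/d\le1$, select a uniformly random $d$-subset of the class. With the remaining probability, select nothing. Set $\xi_i=1/\pi'$ on the selected indices and $\xi_i=0$ on the others.

Each index is selected with probability $\pi'$, and each pair with probability $\pi'^2$. So the variables are uncorrelated, with mean one and variance $1/\pi'-1\le1/q_i-1$. The number of nonzeros is at most $h\pi+2\le\sum q_i/(1-\beta)+2$, where the sum is over the class.

For class $J$, let $Q$ be its total mass and put $d=\lceil Q/(1-\beta)\rceil+1$. With probability $(d-1)/d$, draw $d$ independent indices with probabilities $q_i/Q$. Otherwise, draw nothing. Let $N_i$ count the draws of $i$. Then
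$$\mathbb EN_i=\operatorname{Var}N_i=\frac{(d-1)q_i}{Q},\qquad\mathbb E[N_iN_{i'}]=\mathbb EN_i\,\mathbb EN_{i'}\quad(i\ne i').$$
Set $\xi_i=N_i/\mathbb EN_i$. Since $q_i\le\beta$, its variance is at most $(1-\beta)/q_i\le1/q_i-1$. This class has at most $Q/(1-\beta)+2$ nonzeros. This proves (10).

**Proof of (a) and (b).** Let $p$ attain $K(x)$. For $i\in\operatorname{supp}(x)$ and $\ell\ge1$, define
$$q_i^{(\ell)}=\frac{\ell p_i}{1+(\ell-1)p_i}.$$
Then $p_i\le q_i^{(\ell)}\le\min\{1,\ell p_i\}$ and $1/q_i^{(\ell)}-1=(1/p_i-1)/\ell$.

Apply (10) with $q_i=(1-\beta)^2q_i^{(\ell)}$, and put $z_i=x_i\xi_i$, with $z_i=0$ outside the support of $x$. For large $k$,
$$\|z\|_0\le(1-\beta)\ell k+2(J+1)\le\ell k.$$
Moreover,
$$\mathbb E\|z-x\|^2\le V(x)/\ell+\big((1-\beta)^{-2}-1\big)K(x).$$
A sufficiently small $\beta$ gives the first bound in (b).

If $\ell>1$, take $\beta$ small enough that $\ell'=(1-\beta)^2\ell\ge1$ and $1/\ell'\le1/\ell+\delta$. Use $q_i=q_i^{(\ell')}$ instead. The sparsity bound is unchanged, and the total variance is at most $V(x)/\ell'$.

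**Proof of (c).** The construction is a sequence of $O(k)$ random choices, each with at most $\max\{2,n\}$ outcomes. After any initial sequence of choices, the first two conditional moments of $z$ are explicit, because the remaining draws are hypergeometric or multinomial. Since $F$ is quadratic, its conditional expectation is computable in polynomial time. At each step, choose an outcome that maximizes it. ∎

## Low-Degree Evidence for H2

This calculation supports H2 but does not prove it, and the theorems do not use it.

Let $\mathcal L^{\le D}$ be the projection of the likelihood ratio in H2 onto polynomials of degree at most $D$, in $L^2$ of the null distribution. Bandeira, Kunisky and Wein (2020) show that, for independent spikes $u,u'$,
$$\|\mathcal L^{\le D}\|^2=\mathbb E\sum_{d=0}^{\lfloor D/2\rfloor}\binom{m/2+d-1}{d}(\vartheta\,u^\top u')^{2d}.$$
Take $D\le k^2/m$, which permits degrees of order $\sqrt k$. The binomial coefficient is at most $m^d/d!\le(mD)^d/(2d)!$. If the two supports share $j$ indices, then $u^\top u'=j/k$, so the sum is at most $\cosh j$. This overlap has probability at most $(k^2/n)^j=k^{-j}$. Therefore
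$$\|\mathcal L^{\le D}\|^2\le1+\sum_{j\ge1}k^{-j}\cosh j=1+o(1).$$
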